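\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\tth}{\tilde\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\begin{document}

\title[The price of ignorance]{The price of ignorance in bandits with
infinitely many arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much a player facing infinitely many Bernoulli arms
loses by not knowing the horizon, the prior distribution of the arms,
or both. For the uniform prior and an unknown horizon the optimal
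regret is $2\sqrt n$, as conjectured by Bonald and Prouti\`ere. For
priors with a power-law tail, ignorance of the prior costs nothing (to
first order), because the tail can be read off from a \emph{batch
learner}. Over arbitrary priors, the three kinds of ignorance multiply
the regret by exactly $e/(e-1)$, $1.477\ldots$ and $2$ in the worst
case.
\end{abstract}
\maketitle

\section*{Introduction}
This work is motivated by a question in the design of sequential
experiments. In the bandit problem of Berry, Chen, Zame, Heath and
Shepp \cite{berry}, a player has an unlimited supply of arms with
random failure probabilities, and wants to see few failures in $n$
pulls. If the prior is uniform and the horizon $n$ is known, the least
expected number of failures is asymptotic to $\sqrt{2n}$. Bonald and
Prouti\`ere \cite{bp}, who completed the proof of this, also came
arbitrarily close to $2\sqrt n$ without knowing $n$, and conjectured
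that the constant $2$ cannot be improved. Chan and Hu \cite{ch} removed
the knowledge of the prior instead, and lost a factor between $1$ and
$2$. It is natural to ask which of these losses are necessary.

We can state the answer at once. Let $H$ be the distribution function
of the failure probability of an arm. We call the prior
\emph{admissible} if $H(0)=0$ and $H(x)>0$ for all $x>0$, so that there
are nearly perfect arms but no perfect ones. Let $R_n$ be the player's
expected number of failures, and let $V_n$ be its least possible value
when the prior and $n$ are known. The player's \emph{ratio} is
$\limsup_{n\to\infty}R_n/V_n$.

\begin{itheorem}\label{main}
For $\alpha>0$ write $\gamma=\alpha/(1+\alpha)$.
\begin{itemize}
\item
If $H(x)\sim cx^\alpha$ as $x\to0$, with $c>0$, then a player who does
not know the horizon has ratio at least $\gamma^{-\gamma}$, even if he
knows the prior. In particular, for the uniform prior,
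$$\limsup_{n\to\infty}R_n/\sqrt n\geq2.$$
\item
For each $\eps>0$, a player who knows neither the prior nor the horizon
can achieve the ratio $(1+\eps)\gamma^{-\gamma}$ for all such priors
simultaneously, whatever $c$ and $\alpha$ are. If he knows the horizon,
he can achieve $1+\eps$.
\item
The infimum of the ratios that can be guaranteed over all admissible
priors is $e/(e-1)$ if only the prior is known, $1+\chi=1.477\ldots$ if
only the horizon is known, and $2$ if neither is known. Here $\chi$ is
the positive root of $\chi^2e^{1+\chi}=1$.
\end{itemize}
\end{itheorem}

In the rest of this Introduction we explain where the method comes
from. Section \ref{model} sets up the model, and Section \ref{prev}
reviews earlier work. Section \ref{general} proves a lower and an upper
bound valid for every admissible prior. Sections \ref{power} and
\ref{arbitrary} apply them to power laws and to arbitrary priors, and
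Section \ref{compare} compares the answers.

\subsection*{Batch Learning}
In Rivin's analysis of batch learning \cite{rivin}, a student holds a
list of wrong concepts. Concept $i$ survives each word of the teacher
with probability $p_i$, and the overlaps $p_i$ are independent and
identically distributed. The idea we take from that paper is to average
over the overlaps first. The lifetime of a concept then exceeds $j$
with probability $m_j=\E p^j$, and the decay of these moments reflects
the behavior of the distribution of $p$ near $1$. Rivin uses this,
through his moment zeta function, to pass from the distribution to the
time at which the list is exhausted.

\subsection*{Arms as Concepts}
An arm with success probability $p_i$, pulled until its first failure,
is a concept with overlap $p_i$. Its lifetime may be very long, but
observing it costs exactly one failure. A player who has tried $K$ arms
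has therefore watched a batch learner with $K$ concepts. We use this
twice. First, since $m_j\to0$, all but a vanishing fraction of the arms
can be dismissed on the evidence of one lifetime. This reduces the
bandit to a search problem in which each arm costs one unit to inspect.
Second, Rivin's computation can be run backwards: the times at which
the list shrinks to $K^{2/3}$ and to $K^{1/3}$ entries determine $c$
and $\alpha$ accurately enough to tune the search.

\section{The mathematical model}\label{model}
The failure probabilities $q_1,q_2,\dots$ of the arms are independent,
with a common law $\F$ on $[0,1]$, called the \emph{prior}. We put
$$p_i=1-q_i,\qquad H(x)=\PP(q\leq x),\qquad m_j=\E p^j.$$
Each arm carries an infinite tape of outcomes, which given the $q_i$
are independent, and each pull reveals the next outcome on that tape. A
\emph{strategy} $\Sigma$ chooses the arm $I_t$ to be pulled at step
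$t=1,2,\dots$ from the past observations and independent auxiliary
randomness. Untried arms are interchangeable, so we assume that they
are opened in the order $1,2,\dots$. The player may leave an arm, or
return to it, at any time. The \emph{regret} is the expected number of
failures,
$$R_n=R_n(\Sigma,\F)=\E\sum_{t=1}^nq_{I_t},$$
and $V_n=V_n(\F)=\inf_\Sigma R_n(\Sigma,\F)$. A player who knows the
horizon may use a different strategy $\Sigma_n$ for each $n$. A player
who knows the prior may let his strategy depend on $\F$.

A history of $n$ pulls in which arm $i$ shows $a_i$ successes and $b_i$
failures has probability
\begin{equation}\label{history}
s\prod_i\E\left(p^{a_i}q^{b_i}\right),
\end{equation}
where $s\in[0,1]$ depends only on the history and the strategy. Hence
$R_n$ is a polynomial in $m_1,\dots,m_n$, with degree and coefficients
bounded in terms of $n$. This gives:

\begin{lemma}\label{cont}
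For fixed $n$, the functions $\F\mapsto R_n(\Sigma,\F)$ are
equicontinuous in the weak topology. In particular $V_n$ is continuous.
\end{lemma}

The \emph{lifetime} $G$ of an arm is the position of the first failure
on its tape. Thus $\PP(G>j)=m_j$, which tends to $0$ for an admissible
prior.

\section{Previous results}\label{prev}
The sharpest results known to us are the following. None of them is
used in our proofs.

\begin{theorem}\label{known}
Suppose that $q$ has a density asymptotic to $c\alpha x^{\alpha-1}$ at
$0$.
\begin{itemize}
\item
\cite{berry,bp} We have $V_n\sim C_0n^\gamma$, where
$C_0=((1+\alpha)/c)^{1-\gamma}$.
\item
\cite{bp} For the uniform prior and any $\eps>0$, there is a strategy
independent of $n$ with $\limsup R_n/\sqrt n\leq2+\eps$.
\item
\cite{ch} There is a rule which uses $n$ but not the prior, and whose
idealized version (in which $q_i$ is revealed at the first failure of
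arm $i$) has ratio
$$(1-\gamma)^{1-\gamma}\left(2-(1-\gamma)^2\right)\Gamma(1+\gamma).$$
This is about $1.10$ for $\alpha=1$, and tends to $2$ as
$\alpha\to\infty$.
\end{itemize}
\end{theorem}

Bonald and Prouti\`ere support their conjecture by a calculation for
threshold rules in a similar idealized model. Aziz, Jamieson and Aslam
\cite{aja} point out that no algorithm was known to have nearly optimal
regret for general unknown priors. Theorem \ref{main} supplies one for
Bernoulli arms with an admissible prior.

We borrow several devices besides the one from \cite{rivin}. The number
$\theta_t$ below is the reservation price of search theory
\cite{weitzman}, and is also the target value in \cite{ch}. Our index
is a variant of the two-stage tests of \cite{bp,ch}, made monotone in
the manner of Weber's prevailing charge \cite{weber}. Extrapolating a
tail from sample quantiles is standard in extreme value theory
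\cite{weissman}, and Carpentier and Valko \cite{cv} estimate the tail
exponent of a prior in the problem of selecting one good arm. The
break-even rule and the exponential randomization in Section
\ref{arbitrary}, with the random horizon that shows the latter to be
optimal, come from the ski rental problem \cite{kmmo} and its
multislope version \cite{lpr}.

\section{General bounds on the regret}\label{general}

\subsection{The search problem}
Let $X$ be a random variable in $(0,1]$ with $\PP(X\leq x)>0$ for all
$x>0$, and put
$$b_X(x)=1/\PP(X\leq x),\qquad r_X(x)=\E(X\mid X\leq x).$$
Suppose that we inspect independent copies of $X$, at unit cost, until
one is at most $x$, and then pay its value $t$ times. The expected cost
is $b_X(x)+tr_X(x)$. Note that $r_X$ is nondecreasing and that
$r_X(x)\leq x$. For real $t>0$ define $\theta_t$ and $W(t)$ by
$$t\,\E(\theta_t-X)_+=1,\qquad W(t)=t\theta_t.$$
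Then $\theta_t$ decreases to $0$ as $t\to\infty$.

\begin{lemma}\label{search}
For every event $A$ of positive probability,
$$W(t)\leq\frac{1+t\,\E(X;A)}{\PP(A)},$$
with equality for $A=\{X\leq\theta_t\}$. The function $W$ is
increasing, concave and unbounded, and $W'(t)=r_X(\theta_t)$ almost
everywhere.
\end{lemma}
\begin{proof}
The first assertion is the inequality $\E(\theta_t-X;A)\leq1/t$,
rearranged. It shows that $W(t)=\min_x\,(b_X(x)+tr_X(x))$, with the
minimum attained at $x=\theta_t$. The rest follows, since
$b_X(\theta_t)\to\infty$.
\end{proof}

From now on $W$ and $\theta_t$ refer to $X=q$.

\subsection{The lower bound}
A player may leave an arm before it has failed, so we cannot charge him
for every arm he opens. Instead, fix an integer $\ell\geq1$, and call
an arm \emph{examined} once it has failed or has been pulled $\ell$
times. Let $k(t)$ be the expected number of arms examined in the first
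$t$ steps. Let $Z_t$ be the least failure probability of these arms, or
$1$ if there are none.

\begin{lemma}\label{lower}
Let $0<\eps<1$ and $\kappa=(1-\eps)^2$. Let $\F$ be any prior with
$m_\ell\leq\eps$, and put $a=\eps(m_\ell-m_{\ell+1})$. Then every
strategy satisfies
\begin{gather}
\PP(Z_t\leq x)\leq k(t)H(x)\qquad(0\leq x<1),\label{first}\\
R_n\geq\kappa\,k(n)+\sum_{t=1}^n\E\min(a,Z_t).\label{second}
\end{gather}
Consequently,
\begin{equation}\label{third}
R_n\geq\kappa\,k(n)+\sum_{t=1}^n\int_0^a\bigl(1-k(t)H(x)\bigr)_+\,dx.
\end{equation}
\end{lemma}
\begin{proof}
Call a pull of an arm not yet examined a \emph{trial}. Fix $i$ and $t$,
and condition on the auxiliary randomness and on all arms other than
$i$. Let $N$ be the number of pulls that arm $i$ would receive in the
first $t$ steps if its tape contained only successes. The actual play
agrees with this imaginary one until arm $i$ fails. If $N\geq\ell$, the
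arm is therefore certain to be examined, and it fails in a trial with
probability $1-m_\ell$. If $N<\ell$, it is examined exactly when its
lifetime is at most $N$, and it has then failed in a trial.

In both cases the probability of being examined, given $q_i$, is
nondecreasing in $q_i$. Hence
$$\PP(i\text{ is examined},\ q_i\leq x)\leq
H(x)\,\PP(i\text{ is examined}),$$
and summing over $i$ gives (\ref{first}). The same two cases show that
the expected number $D$ of failed trials in the first $n$ steps is at
least $(1-\eps)k(n)$.

By (\ref{history}), a trial of an arm with $j<\ell$ previous successes
fails with conditional probability
$(m_j-m_{j+1})/m_j\geq\E(p^jq)\geq m_\ell-m_{\ell+1}$. So
$\eps D\geq a\sum_{t\leq n}\PP(\text{step $t$ is a trial})$. At a step
which is not a trial, $q_{I_t}\geq Z_t$. Splitting $D$ as
$(1-\eps)D+\eps D$ gives (\ref{second}). Finally,
$\E\min(a,Z_t)=\int_0^a\PP(Z_t>x)\,dx$.
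\end{proof}

For an admissible prior a suitable $\ell$ exists for every $\eps$, and
$a>0$.

\subsection{The upper bound}
Let the prior be admissible. Fix $0<\eps<1/4$ and write
$\omega=1+\eps$. For a given arm, let $S_j$ be the position of the
$j$-th failure on its tape, so that $S_1=G$. Given $q$, the variable
$qS_j$ is a sum of $j$ independent copies of $qG$, and
$$\E(qG\mid q)=1,\qquad\PP(qG>u\mid q)\leq e^{1-u}.$$
By Bernstein's inequality there is a $d>0$, depending only on $\eps$,
such that
\begin{equation}\label{bern}
\PP\bigl(|qS_j/j-1|>\eps/3\mid q\bigr)\leq2e^{-dj}.
\end{equation}
Choose an integer $J=J(\eps)$ with
$1/J+\sum_{j\geq J}2e^{-dj}\leq\eps/2$.

\begin{definition}
The \emph{index} of an arm which has failed $j\geq1$ times is the
largest of the numbers $1/(JG)$ and $l/S_l$, $J\leq l\leq j$. The
\emph{score} $\xi$ of the arm is the limit of its index as
$j\to\infty$.
\end{definition}

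The index is observable, lies in $(0,1]$, and never decreases. The
scores are not observable, but they are independent and identically
distributed. They satisfy
\begin{equation}\label{score}
\xi\geq q\quad\text{almost surely},\qquad
\PP(\xi\leq\omega q\mid q)\geq1-\eps/2\geq1/\omega.
\end{equation}
The first statement is the law of large numbers. The second follows
from (\ref{bern}) and $\PP(G<1/(Jq)\mid q)\leq1/J$.

Write $b,r,\tth_t,\tW$ for the quantities of the search problem with
$X=\xi$. Lemma \ref{search}, applied to the event
$\{q\leq\theta_t,\ \xi\leq\omega q\}$, gives
\begin{equation}\label{WW}
\tW(t)\leq\omega^2W(t).
\end{equation}
Put $Y_0=1$, $Y_k=\min_{i\leq k}\xi_i$, and
$\sigma(x)=\min\{i:\xi_i\leq x\}$. Then $\E\sigma(x)=b(x)$ and
$\E\xi_{\sigma(x)}=r(x)$.

\begin{definition}
An \emph{index strategy} begins by opening arm $1$, and always pulls a
newly opened arm until its first failure. At any other step $t$, let
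$K$ be the number of open arms and $y_t$ their least index. According
to some \emph{opening rule}, the player either opens arm $K+1$, or
makes one pull of an arm of index $y_t$. The latter move is a
\emph{return}.
\end{definition}

We always have $y_t\leq Y_K$. For each arm let $B$ be the least
$j\geq J$ such that $|qS_l/l-1|\leq\eps/3$ for all $l\geq j$. Then
$qS_B\leq2B$, and $\E B<\infty$ by (\ref{bern}). Since
$(1+\eps/3)/(1-\eps/3)\leq\omega$, an arm which has failed $B$ times
has index at least $\xi/\omega$. Call a return to such an arm
\emph{settled}. At a settled return,
\begin{equation}\label{settled}
q_{I_t}\leq\omega y_t,\qquad y_t\leq Y_K\leq\omega y_t.
\end{equation}

\begin{lemma}\label{upper}
Let $K_n$ be the number of arms opened by an index strategy in $n$
steps. Then
$$R_n\leq\omega\,\E\Bigl(K_n+\sum_{t\leq n,\ t\ \mathrm{settled}}y_t\Bigr)+C,$$
where $C$ depends only on $\F$ and $\eps$.
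\end{lemma}
\begin{proof}
By (\ref{settled}), it is enough to bound the sum of $q_{I_t}$ over the
steps which are not settled returns. The player can return to arm $i$
only if $1/(JG_i)\leq Y_{i-1}$. So, if it is opened, this arm
contributes at most
$$q_iG_i+2B_i\,\mathbf 1\{JG_iY_{i-1}\geq1\}.$$
The event $\{K_n\geq i\}$ and the variable $Y_{i-1}$ are determined by
the earlier arms and the auxiliary randomness. The expected total is
therefore at most
$$\E\sum_{i\leq K_n}\bigl(1+\psi(Y_{i-1})\bigr),\qquad
\text{where }\psi(y)=2\,\E(B;\,JGy\geq1).$$
Since $\E B<\infty$ and $\PP(G>j)=m_j\to0$, there is a $y\in(0,1)$ with
$\psi(y)\leq\eps$. Only $\sigma(y)$ values of $i$ have $Y_{i-1}>y$. So
the total is at most $\omega\,\E K_n+2b(y)\E B$.
\end{proof}

We estimate the two terms of Lemma \ref{upper} by the following
observations. The first holds because $y_t\leq Y_K$, and the second
because (\ref{settled}) forces $K\geq\sigma(\omega x)$:
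\begin{align}
&\text{if $y_t>x$, then $K<\sigma(x)$;}\label{obs1}\\
&\text{if step $t$ is a settled return and $y_t\leq x$, then
$y_t\leq\xi_{\sigma(\omega x)}$.}\label{obs2}
\end{align}
For example, suppose that the rule opens an arm exactly when $y_t>x_t$,
for given \emph{thresholds} $x_1\geq x_2\geq\dots>0$. Then
\begin{equation}\label{threshold}
R_n\leq\omega\Bigl(b(x_n)+\sum_{t=1}^nr(\omega x_t)\Bigr)+C.
\end{equation}
The function $r$ may jump, so the factor $\omega$ in its argument needs
some care.

\begin{lemma}\label{smooth}
Put $z=1+\sqrt\eps$ and $\omega'=\omega/(1-\sqrt\eps)$. Then
$r(\omega\tth_t)\leq\omega'r(\tth_{t/z})$ for all $t>0$.
\end{lemma}
\begin{proof}
Let $s=t/z$. If $\tth_s\geq\omega\tth_t$, use the monotonicity of $r$.
Otherwise, the inequality $\tW(t)\leq\tW(s)+(t-s)r(\tth_s)$ of Lemma
\ref{search} gives
$(z-1)r(\tth_s)\geq z\tth_t-\tth_s\geq(z-\omega)\tth_t$. Thus
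$r(\tth_s)\geq(1-\sqrt\eps)\tth_t$, while
$r(\omega\tth_t)\leq\omega\tth_t$.
\end{proof}

Together, the two bounds give the value of the game for every
admissible prior.

\begin{theorem}\label{value}
If $\F$ is admissible, then $V_n\sim W(n)$.
\end{theorem}
\begin{proof}
For large $n$ we have $\theta_n\leq a$. Since $k(t)\leq k(n)$ and
$n\int_0^{\theta_n}H=1$, Eq. (\ref{third}) gives
$$R_n\geq\kappa\Bigl(k(n)+n\int_0^{\theta_n}\bigl(1-k(n)H(x)\bigr)dx\Bigr)
=\kappa W(n).$$
For the other direction put $M=\lceil\eps^{-1/4}\rceil$ and $t_j=nz^j$.
The numbers $r(\tth_{t_j})$, $0\leq j\leq M$, are nonincreasing and lie
in $[0,\tth_n]$. So for some $1\leq j\leq M$ we have
$r(\tth_{t_{j-1}})\leq r(\tth_{t_j})+\tth_n/M$. Use the constant
threshold $\tth_{t_j}$. By (\ref{threshold}) and Lemma \ref{smooth},
$$R_n\leq\omega\omega'\bigl(\tW(t_j)+\tW(n)/M\bigr)+C
\leq\omega\omega'(z^M+1/M)\tW(n)+C.$$
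Now apply (\ref{WW}), let $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\section{Power laws}\label{power}
Throughout this section $H(x)\sim cx^\alpha$ as $x\to0$. Then
$\E(\theta-q)_+\sim c\theta^{1+\alpha}/(1+\alpha)$, so that
$V_n\sim W(n)\sim C_0n^\gamma$, with $C_0$ as in Theorem \ref{known}.

\subsection{The conjecture of Bonald and Prouti\`ere}

\begin{theorem}\label{bpconj}
Every strategy satisfies
$\limsup_{n\to\infty}R_n/n^\gamma\geq\gamma^{-\gamma}C_0$.
\end{theorem}
\begin{proof}
We may assume that $R_n=O(n^\gamma)$. Fix $\eps$ and $\ell$ as in Lemma
\ref{lower}. The sequence $k(t)$ is positive and nondecreasing. It
tends to infinity, for otherwise (\ref{third}) would make $R_n$ grow
linearly. As $k\to\infty$,
$$\int_0^a(1-kH(x))_+\,dx\sim\gamma\,(ck)^{-1/\alpha}.$$
Writing $g_t=(ck(t))^{-1/\alpha}$, we obtain
$$R_n\geq\kappa\Bigl(k(n)+\gamma\sum_{t=1}^ng_t\Bigr)-O(1).$$
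In particular $\sum_{t\leq N}g_t=O(N^\gamma)$. Multiply the last
display by $n^{-1-\gamma}$ and sum over $n\leq N$. Since
$\gamma\sum_{n=t}^Nn^{-1-\gamma}\geq t^{-\gamma}-N^{-\gamma}$, the
result is
$$\sum_{n=1}^N\frac{R_n}{n^{1+\gamma}}\geq
\kappa\sum_{t=1}^N\frac{k(t)+tg_t}{t^{1+\gamma}}-O(1).$$
Each numerator on the right is at least
$$\min_{k>0}\left(k+t(ck)^{-1/\alpha}\right)
=(1+\alpha)\alpha^{-\gamma}c^{\gamma-1}t^\gamma
=\gamma^{-\gamma}C_0t^\gamma.$$
As $\eps$ was arbitrary,
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,
\frac{R_n}{n^\gamma}\geq\gamma^{-\gamma}C_0,$$
which implies the theorem.
\end{proof}

\begin{remark}
For the uniform prior $\gamma=1/2$ and $C_0=\sqrt2$, so the constant is
$2$. The upper limit in Theorem \ref{bpconj} cannot be replaced by a
lower limit. A player who starts afresh in blocks of rapidly increasing
length, playing optimally in each, has $\liminf R_n/V_n=1$.
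\end{remark}

\subsection{Running the batch learner backwards}
We need the moment asymptotics used in \cite{rivin}. Integrating by
parts, substituting $x=u/j$ and applying dominated convergence, we get
\begin{equation}\label{moments}
m_j=\int_0^1j(1-x)^{j-1}H(x)\,dx\sim c\,\Gamma(1+\alpha)\,j^{-\alpha}.
\end{equation}
Regard the first $K$ arms as concepts. The length of the batch
learner's list after $j$ words is
$$L_K(j)=\#\{i\leq K:G_i>j\},$$
a binomial variable with parameters $K$ and $m_j$. For $i=1,2$, let
$j_i$ be the least $j\geq0$ with $L_K(j)\leq K^{1-i/3}$. If
$1\leq j_1<j_2$, define $\hat\alpha_K$ and $\hat c_K$ by the two
equations
$$\hat c_K\,\Gamma(1+\hat\alpha_K)\,j_i^{-\hat\alpha_K}=K^{-i/3},
\qquad i=1,2.$$
Otherwise let both be $1$. An index strategy with $K$ open arms knows
these numbers whenever it consults its opening rule.

\begin{lemma}\label{estimate}
For every $\delta>0$, the probability that
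$$|\hat\alpha_K-\alpha|\log K+|\log(\hat c_K/c)|>\delta$$
tends to $0$ faster than any power of $K$.
\end{lemma}
\begin{proof}
Let $c_1=c\Gamma(1+\alpha)$ and $j_i^*=(c_1K^{i/3})^{1/\alpha}$, and
fix a small $\delta'>0$. At the integers nearest to
$e^{\pm\delta'}j_i^*$, the mean of $L_K$ is
$(e^{\mp\alpha\delta'}+o(1))K^{1-i/3}$, by (\ref{moments}). Since $L_K$
is monotone, Chernoff's bound shows that
$|\log(j_i/j_i^*)|\leq2\delta'$ for $i=1,2$, except with probability
$O(\exp(-d'K^{1/3}))$ for some $d'>0$. When this holds and $K$ is
large,
$$\frac{\log K}{3\hat\alpha_K}=\log\frac{j_2}{j_1}
=\frac{\log K}{3\alpha}+O(\delta').$$
Hence $(\hat\alpha_K-\alpha)\log K=O(\delta')$, and then
$$\log\bigl(\hat c_K\Gamma(1+\hat\alpha_K)\bigr)
=\hat\alpha_K\log j_1-\tfrac13\log K=\log c_1+O(\delta').$$
The implied constants depend only on $c$ and $\alpha$, so it remains to
take $\delta'$ small enough.
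\end{proof}

\subsection{Playing without the prior}
We treat the two kinds of player together. If the horizon is known, put
$s=n$ and $v=1+\alpha$. If it is not, put $s=t$, the number of the
current step, and $v=\alpha$. Let
$$\tau_s=\left(\frac v{cs}\right)^{1/(1+\alpha)},$$
and let $\hat\tau_{K,s}$ be the same expression with $\hat\alpha_K$ and
$\hat c_K$ in place of $\alpha$ and $c$ (also inside $v$). Consider the
index strategy which opens an arm exactly when
\begin{equation}\label{rule}
y_t>\min\left(\omega^2\hat\tau_{K,s},\ K^2/s\right).
\end{equation}
It does not depend on the prior. The second term in the minimum
protects the player while $K$ is too small for the estimates to be
trusted.

\begin{theorem}\label{adaptive}
This strategy has ratio at most $\omega^6$ if the horizon is known, and
at most $\omega^6\gamma^{-\gamma}$ if it is not.
\end{theorem}
\begin{proof}
Let $\mathcal E_M$ be the event that
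$$\tau_s/\omega\leq\hat\tau_{K,s}\leq\omega\tau_s
\qquad\text{for all $K\geq M$ and all $1\leq s\leq K^{3/\gamma}$.}$$
In this range $\log s=O(\log K)$. So, by Lemma \ref{estimate} and a
union bound over $K$, the probability that $\mathcal E_M$ fails tends
to $0$ faster than any power of $M$. Note also that $\tau_s$ is a
constant multiple of $s^{\gamma-1}$, and that $s\tau_sH(\tau_s)\to v$.

First we count the arms. Let $n$ be large and $M=n^{2\gamma/3}$. On
$\mathcal E_M$, at any step $t\leq n$ with $K\geq M$, the right side of
(\ref{rule}) is at least $\omega\tau_n$. By (\ref{obs1}),
$K_n\leq M+1+\sigma(\omega\tau_n)$ on this event, and $K_n\leq n$
always. By (\ref{score}), $b(\omega\tau_n)\leq\omega/H(\tau_n)$.
Therefore
\begin{equation}\label{arms}
\E K_n\leq(\omega+o(1))\,n\tau_n/v.
\end{equation}

Next we bound the settled returns. Let $s$ be large and
$M=s^{\gamma/3}$. On $\mathcal E_M$ the right side of (\ref{rule}) is
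at most $\omega^3\tau_s$: use its first term if $K\geq M$, and its
second term if $K<M$. By (\ref{obs2}),
\begin{equation}\label{rent}
\E(y_t;\ t\text{ is settled})\leq r(\omega^4\tau_s)+O(s^{-2}).
\end{equation}
By (\ref{score}), $H(x/\omega)/\omega\leq\PP(\xi\leq x)\leq H(x)$. So,
as $x\to0$,
$$r(x)=x-\int_0^x\frac{\PP(\xi\leq u)}{\PP(\xi\leq x)}\,du
\leq x\Bigl(1-\frac{\omega^{-1-\alpha}}{1+\alpha}+o(1)\Bigr)
\leq(\gamma+\eps+o(1))\,x,$$
where we used $\omega^{-1-\alpha}\geq1-(1+\alpha)\eps$.

Insert (\ref{arms}) and (\ref{rent}) into Lemma \ref{upper}. If the
horizon is known, then $n\tau_n=C_0n^\gamma$, and
$$R_n\leq\omega^5\Bigl(\frac1{1+\alpha}+\gamma+\eps+o(1)\Bigr)n\tau_n
=(\omega^6+o(1))\,C_0n^\gamma.$$
If it is not, then $n\tau_n=\gamma^{1-\gamma}C_0n^\gamma$ and
$\sum_{t\leq n}\tau_t\sim n\tau_n/\gamma$, so
$$R_n\leq\omega^5\Bigl(\frac1\alpha+\frac{\gamma+\eps}\gamma+o(1)\Bigr)n\tau_n
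=(\omega^6+o(1))\,\gamma^{-\gamma}C_0n^\gamma.$$
\end{proof}

\section{Arbitrary priors}\label{arbitrary}
We now drop all assumptions on the shape of $H$. Let $\rho^*$ stand for
$e/(e-1)$ if only the prior is known, for $1+\chi$ if only the horizon
is known, and for $2$ if neither is known.

\subsection{Three opening rules}

\begin{theorem}\label{rules}
In each of the three cases there is an index strategy, using only what
is known, whose ratio is at most $(1+O(\sqrt\eps))\rho^*$ for every
admissible prior. The implied constant is absolute.
\end{theorem}
\begin{proof}
By (\ref{WW}) and Theorem \ref{value}, it is enough to show that
$$R_n\leq(1+O(\sqrt\eps))\,\rho^*\,\tW(n)+O(1).$$

\emph{Only the prior is known.} Draw $U$ from the density $e^u/(e-1)$
on $(0,1)$, and use the thresholds $x_t=\tth_{t/U}$. Put
$g(u)=u\tW(n/u)$. This function is nonnegative and concave, and
$g'(u)=b(\tth_{n/u})$ almost everywhere, by Lemma \ref{search}. By
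Lemmas \ref{smooth} and \ref{search},
$$\sum_{t=1}^nr(\omega\tth_{t/u})
\leq\omega'\int_0^nr(\tth_{t/(uz)})\,dt
\leq\omega'uz\,\tW\Bigl(\frac n{uz}\Bigr)\leq\omega'z\,g(u).$$
Apply (\ref{threshold}) conditionally on $U$. Since
$e^u(g'+g)=(e^ug)'$,
$$R_n\leq\omega\omega'z\int_0^1\frac{e^u(g'(u)+g(u))}{e-1}\,du+C
\leq\omega\omega'z\,\frac e{e-1}\,\tW(n)+C.$$

\emph{Only the horizon is known.} Open an arm exactly when
$K<\chi ny_t$. Put $s=n/\omega$ and
$$\nu=\min\{k\geq1:k\geq\chi sY_k\}.$$
If $K\geq\omega\nu$, then $K\geq\chi nY_\nu\geq\chi ny_t$, so
$K_n\leq\omega\nu+1$. At a settled return, (\ref{settled}) gives
$K\geq\chi ny_t\geq\chi sY_K$, so $K\geq\nu$ and $y_t\leq Y_\nu$. By
Lemma \ref{upper},
$$R_n\leq\omega^2\,\E(\nu+sY_\nu)+O(1).$$
We claim that $\E(\nu+sY_\nu)\leq(1+\chi)\tW(s)$ for large $n$.

Write $\sigma=\sigma(\tth_s)$ and $\Lambda=\PP(\xi\leq\tth_s)$, which
is less than $1$ for large $n$. We may realize the scores before the
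$\sigma$-th as the initial terms of an infinite sequence of independent
scores conditioned to exceed $\tth_s$, this sequence being independent
of $(\sigma,\xi_\sigma)$. Let $\nu'$ be the value of $\nu$ computed
from that sequence, and put $T=\sigma+(1+\chi)s\xi_\sigma$. If
$\sigma\leq\nu'$, then
$$\sigma\leq\nu\leq\max(\sigma,\lceil\chi s\xi_\sigma\rceil)
\leq\sigma+\chi s\xi_\sigma,$$
and so $\nu+sY_\nu\leq T$. If $\sigma>\nu'$, then $\nu=\nu'$ and
$\nu+sY_\nu\leq\nu'+\nu'/\chi$. Given $\nu'=k$, this second case has
probability $(1-\Lambda)^k$, and conditionally on it $T$ has mean at
least $k+1/\Lambda$. Hence
$$\E(\nu+sY_\nu)-\E T
\leq\frac1\Lambda\sup_{u\geq0}e^{-u}\Bigl(\frac u\chi-1\Bigr)_+
=\frac{e^{-1-\chi}}{\chi\Lambda}=\frac\chi\Lambda.$$
Since $\E T=1/\Lambda+(1+\chi)sr(\tth_s)$ and
$\tW(s)=1/\Lambda+sr(\tth_s)$, the claim follows.

\emph{Neither is known.} Let $Q$ be the sum of $y_t$ over all the
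returns made so far, and open an arm exactly when $K\leq Q$. Write
$Q_n$ for the value of $Q$ after $n$ steps, so that $K_n\leq Q_n+1$.
Let $\sigma=\sigma(\tth_n)$. A return made while $K<\sigma$ leaves
$Q<K+1\leq\sigma$, and each later return adds at most $\xi_\sigma$ to
$Q$. So $Q_n\leq\sigma+n\xi_\sigma$, and $\E Q_n\leq\tW(n)$. Lemma
\ref{upper} gives $R_n\leq2\omega\tW(n)+O(1)$.
\end{proof}

\subsection{The constants are sharp}
The difficult priors hide a very rare class of arms which are far
better than all the others. We first prove lower bounds over a finite
range of horizons. Baire's theorem then gives a single prior for which
the difficulty recurs infinitely often.

\begin{theorem}\label{sharp}
There is an admissible prior for which every strategy independent of
the horizon has ratio at least $e/(e-1)$. For every sequence of
strategies $(\Sigma_n)$ there is an admissible prior for which its
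ratio is at least $1+\chi$. For every single strategy $\Sigma$ there is
an admissible prior for which its ratio is at least $2$.
\end{theorem}
\begin{proof}
The priors form a compact metrizable space in the weak topology. The
admissible ones are the intersection of the dense open sets
$$\{\F:\PP(q<1/j)>0\text{ and }\PP(q=0)<1/j\},\qquad j\geq1.$$
For rational $\rho\in(1,\rho^*)$ and $N\geq1$, define a set
$\mathcal U_{\rho,N}$ of priors as follows. In the first case it
consists of those for which, for some $N'\geq N$,
$$\inf_\Sigma\ \max_{N\leq n\leq N'}(R_n-\rho V_n)>0.$$
In the other two cases it consists of those for which the given player
has $R_n>\rho V_n$ for some $n\geq N$. These sets are open by Lemma
\ref{cont}. If they are dense, then by Baire's theorem some admissible
prior lies in all of them, and we are done. So let $\mathcal O$ be a
nonempty open set of priors. We show that it meets
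$\mathcal U_{\rho,N}$.

Choose $\eps$ so small that $\rho<\kappa\rho^*$, where
$\kappa=(1-\eps)^2$. Take $\G_*\in\mathcal O$ supported in a compact
subset of $(0,1)$. Choose $\ell$ with $m_\ell(\G_*)\leq\eps/3$, and put
$h=m_\ell(\G_*)-m_{\ell+1}(\G_*)>0$. Take $\eta\in(0,\eps h/4]$ below
the support of $\G_*$, and put
$$\G_\lambda=(1-\lambda)\bigl((1-w)\G_*+w\delta_\eta\bigr)
+\lambda\delta_0,\qquad0\leq\lambda\leq w.$$
Here $w\in(0,\eps/3]$ is fixed so small that all these priors lie in
$\mathcal O$. Under $\G_\lambda$ an arm is perfect with probability
$\lambda$, and otherwise has $q\geq\eta$. Lemma \ref{lower} applies to
every $\G_\lambda$, with the same $\ell$ and with $a\geq\eta$.

For a given strategy, let $k_0(t)$ be the value of $k(t)$ under $\G_0$,
and let $\pi_t=\PP(Z_t>0)$ under $\G_\lambda$. The sequence $\pi_t$ is
nonincreasing. We have four estimates:
\begin{align}
R_n(\G_0)&\geq\kappa k_0(n)+\eta n,\label{A}\\
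\lambda R_n(\G_\lambda)&\geq
\kappa\Bigl(1-\pi_n+\lambda\eta\sum_{t=1}^n\pi_t\Bigr),\label{B}\\
\pi_t&\geq(1-\lambda)^{k_0(t)},\label{C}\\
V_n(\G_\lambda)&\leq\min\bigl(1/\lambda,\ \eta n+o(n)\bigr),\label{D}
\end{align}
where the $o(n)$ is uniform in $0\leq\lambda\leq w$.

Indeed, (\ref{A}) and (\ref{B}) follow from (\ref{second}), together
with (\ref{first}) at $x=0$. For (\ref{C}), fix a history of length
$t$, and compare its probability (\ref{history}) under $\G_0$ with the
probability under $\G_\lambda$ that it occurs and $Z_t>0$. The factor
of each examined arm is multiplied by $1-\lambda$. An unexamined arm
has shown only successes, so its factor does not decrease. Summing over
histories and using Jensen's inequality gives (\ref{C}). The first
bound in (\ref{D}) is achieved by discarding each arm at its first
failure, as the memoryless learner of \cite{rivin} does. For the
second, pull each of $\lfloor n^{1/3}\rfloor$ arms
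$\lfloor n^{1/3}\rfloor$ times and keep one with the fewest failures.
Since $\PP(q\leq\eta)\geq w$, Hoeffding's inequality shows that this
arm has expected failure probability at most $\eta+o(1)$.

\emph{Only the prior is known.} Average over the horizon with the
geometric weights $u_n=\lambda\eta(1-\lambda\eta)^{n-1}$. Since
$\lambda\eta\sum_{n\geq t}u_n=u_t$, the terms containing $\pi$ in
(\ref{B}) cancel, and every strategy has
$\sum_nu_nR_n\geq\kappa/\lambda$. Under these weights $\lambda\eta n$
tends in law to a standard exponential variable as $\lambda\to0$. So
(\ref{D}) gives
$$\sum_nu_nV_n\leq(1-1/e+o(1))/\lambda.$$
Choose $N'\geq N$ with $\sum_{n>N'}nu_n\leq1$. Since $R_n\leq n$,
$$\sum_{n=N}^{N'}u_n(R_n-\rho V_n)\geq
\frac{\kappa-\rho(1-1/e)-o(1)}\lambda-N-1.$$
For small $\lambda$ this exceeds $1$, for all strategies at once, and
then $\G_\lambda\in\mathcal U_{\rho,N}$.

\emph{Only the horizon is known.} Suppose that no $\G_\lambda$,
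$0\leq\lambda\leq w$, lies in $\mathcal U_{\rho,N}$. Since
$\rho-1<\kappa\chi$, Eqs. (\ref{A}) and (\ref{D}) show that $\Sigma_n$
has $k_0(n)\leq\chi\eta n$ for large $n$. Take
$\lambda=(1+1/\chi)/(\eta n)$. By (\ref{C}),
$\pi_n\geq e^{-1-\chi}-o(1)=\chi^2-o(1)$. By (\ref{D}) and (\ref{B}),
$$\rho\geq\lambda R_n(\G_\lambda)\geq\kappa(1+\pi_n/\chi)
\geq\kappa(1+\chi)-o(1),$$
contrary to the choice of $\eps$.

\emph{Neither is known.} Make the same supposition. Since
$\rho-1<\kappa$, we now get $k_0(t)\leq\eta t$ for all $t\geq t_0$,
say. Fix $\lambda>0$. As $\lambda R_n(\G_\lambda)\leq\rho$ for all
$n\geq N$, Eq. (\ref{B}) shows that $\sum\pi_t$ converges, so
$\pi_n\to0$. Letting $n\to\infty$ in (\ref{B}) and using (\ref{C}), we
find
$$\rho\geq\kappa\Bigl(1+\lambda\eta\sum_{t\geq t_0}(1-\lambda)^{\eta t}\Bigr).$$
The right side tends to $2\kappa$ as $\lambda\to0$, which is again a
contradiction.
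\end{proof}

\section{The prices compared}\label{compare}
Define the \emph{price} of a state of knowledge, on a class of priors,
as the infimum of the ratios which a player with that knowledge can
guarantee for every prior in the class. Theorems \ref{bpconj},
\ref{adaptive}, \ref{rules} and \ref{sharp} together prove Theorem
\ref{main}, which we can now summarize as follows.

\begin{theorem}
With $\gamma=\alpha/(1+\alpha)$ and $\chi^2e^{1+\chi}=1$, the prices
are:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
the player knows & $H(x)\sim cx^\alpha$ & all admissible priors\\ \hline
prior and horizon & $1$ & $1$\\
the horizon only & $1$ & $1+\chi=1.477\ldots$\\
the prior only & $\gamma^{-\gamma}$ & $e/(e-1)=1.581\ldots$\\
neither & $\gamma^{-\gamma}$ & $2$
\end{tabular}
\end{center}
In the power-law column, a player who does not know the prior needs to
know neither $c$ nor $\alpha$.
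\end{theorem}

Comparing this with Theorem \ref{known}, we see that the factor
$\sqrt2$ lost by Bonald and Prouti\`ere is necessary, while the factor
lost by Chan and Hu is not. Among power laws the horizon is worth most
at $\alpha=1/(e-1)$, where its price is $e^{1/e}=1.444\ldots$. This is
less than each of the three nontrivial entries in the last column. The
prior, on the other hand, is worth nothing to first order when its tail
is a power law, since the lifetimes of the discarded arms predict how
long it will take to find a better one. For a general prior no such
prediction is possible.

\end{document}
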